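# Subdifferentials of Continuous Vector Sums: a Short Proof of Thibault's Inclusion

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We give a short proof of L. Thibault's theorem that every subgradient of $g(x)=\int_S f(s,x)\,d\mu(s)$ is an integral of subgradients of the mappings $f(s,\cdot)$. These mappings go from a separable normed space into a Banach lattice with weakly compact order intervals. Their difference quotients are assumed to have integrable order bounds, up to a dominated error tending to zero, and their generalized directional derivatives to be continuous in the direction. The proof uses neither measurable multifunctions nor a Radon–Nikodym theorem. It does not need three of the original assumptions: separability of the lattice, the Radon–Nikodym property, and weak continuity of $f(s,\cdot)$.*

## Introduction.

In [14] THIBAULT extended the generalized gradient of CLARKE [4] to compactly lipschitzian mappings with values in an ordered vector space. The final and deepest result of that paper, which we regard as its main theorem, is Corollary 5.9. Under the assumptions recalled in 3.2 below, together with the three mentioned in the summary, it gives the inclusion

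$$\partial\Big(\int_S f_s\,d\mu(s)\Big)(\bar x)\subset\int_S\partial f_s(\bar x)\,d\mu(s),\qquad f_s=f(s,\cdot).$$

The original proof has three stages. First, $s\mapsto f_s^0(\bar x;v)$ is shown to be measurable. This takes an auxiliary metrizable topology, the theory of measurable multifunctions of CASTAING and VALADIER [3], and a dense sequence of measurable selections. Next, Fatou's lemma bounds $g^0(\bar x;v)$ by the integral of this function. Finally, the subgradient is decomposed by quoting NEUMANN's vector version [11] of the theorem of STRASSEN [13], which is where the Radon–Nikodym property enters.

KUSRAEV [7] later obtained a general disintegration formula through the theory of Maharam operators; see KUSRAEV and KUTATELADZE [8, 9]. It can replace Neumann's theorem, but it concerns sublinear operators and leaves the first two stages to be done. A related calculus for order Lipschitz mappings is due to PAPAGEORGIOU [12]. For a recent treatment of real convex integrands as operators into $L^p$, see DENTCHEVA and RUSZCZYŃSKI [5]. We know of no proof of the nonconvex vector statement other than the original one.

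Our point is that the first two stages can be omitted. We differentiate the single mapping $\hat f:x\mapsto f(\cdot,x)$ with values in the Banach lattice $L^1_F$. Its directional derivative is an integrable function by construction, and Mazur's theorem shows that it lies below $f_s^0(\bar x;v)$ almost everywhere, whether or not the latter is measurable. The decomposition is then obtained directly, by averaging over finite partitions.

The ingredients have earlier sources. For $F=\mathbb R$, the mapping $\hat f$ and the final passage through a countable dense subspace appear in [14, 4.8 and 4.9]. The use of Mazur's theorem to turn weak limits in $L^1$ into pointwise information is familiar from differential inclusions [1]. Proposition 2.3 is a special case of Kusraev's formula, so its statement is not new. Our proof of it combines the usual Hahn–Banach step of Strassen's theorem with the partition averages of vector measure theory [6]. Our contribution is the combination, and in particular Proposition 2.2, which removes the measurability problem.

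In § 1 we set up the directional derivative, in § 2 we prove the two propositions on $L^1_F$, and in § 3 we deduce the theorem. In § 4, which the theorem does not use, we recover Thibault's measurability statement under his separability and continuity assumptions.

All vector spaces are real. Besides the elementary theory of the Bochner integral, §§ 1–3 use only the following textbook facts.

**(A)** (Hahn–Banach–Kantorovich.) Let $p$ be a sublinear mapping from a vector space $X$ into an order complete vector lattice. A linear mapping which is defined on a subspace and is $\le p$ there has a linear extension to $X$ which is $\le p$.

**(B)** (Mazur.) A convex subset of a Banach space has the same weak and norm closures. Also, the positive cone of a Banach lattice is weakly closed, and $y\ge0$ as soon as $\varphi(y)\ge0$ for all positive continuous functionals $\varphi$.

**(C)** [10, Theorem 2.4.2] The order intervals of a Banach lattice are weakly compact if and only if every increasing order bounded sequence converges in norm. Such a lattice is called *order continuous*. It is order complete, and each increasing order bounded net in it converges in norm to its supremum.

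## 1. – Tame mappings and their directional derivatives.

From now on $E$ is a normed space and $\bar x$ is a fixed point of $E$. In this section $G$ is an order continuous Banach lattice.

**1.1. DEFINITION.** – A net $(y_j)$ in $G$ is *tame*, with bound $c\in G_+$, if $\|(|y_j|-c)^+\|\to0$.

**1.2. LEMMA.** – *A tame net with bound $c$ converges weakly, to a point of $[-c,c]$, along every ultrafilter refining its filter of sections.*

PROOF. – The points $y_j'=(y_j\wedge c)\vee(-c)$ lie in the weakly compact set $[-c,c]$, and $|y_j-y'_j|=(|y_j|-c)^+$ tends to zero in norm. □

**1.3. DEFINITIONS.** – For $h:E\to G$ and $t>0$, put

$$q_h(t,x;v)=t^{-1}[h(x+tv)-h(x)].$$

We view this as a net indexed by $(t,x)$, with $t\downarrow0$ and $x\to\bar x$. A base of its filter of sections is formed by the sets

$$U_n=\{(t,x)\mid t>0,\ t+\|x-\bar x\|<1/n\}.$$

We call $h$ *tame* if this net is tame for each $v\in E$. By Lemma 1.2, the set $D_h(v)$ of its weak cluster points is then nonempty and order bounded. We put

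$$h^0(v)=\sup D_h(v),\qquad \partial h(\bar x)=\{T\in L(E,G)\mid Tv\le h^0(v)\ \text{ for all }v\in E\},$$

where $L(E,G)$ is the space of bounded linear mappings.

REMARK. – A tame mapping is compactly lipschitzian at $\bar x$ for the weak topology of $G$. For that topology, $h^0(v)$ and $\partial h(\bar x)$ are exactly the derivative $h^0(\bar x;v)$ and the subdifferential of [14, 2.1 and 3.1].

The next lemma is the case of [14, 2.3 and 4.5] that we need.

**1.4. LEMMA.** – *Let $h:E\to G$ be tame.*

a) *The mapping $h^0$ is sublinear.*

b) *If $A$ is a positive bounded operator from $G$ into an order continuous Banach lattice, then $A\circ h$ is tame and $(A\circ h)^0\le A\circ h^0$. In particular, for every $\varphi\in G'_+$,*

$$\limsup_{t\downarrow0,\ x\to\bar x}\varphi(q_h(t,x;v))\le\varphi(h^0(v)).$$

PROOF. – a) We have $h^0(0)=0$ and $q_h(t,x;\lambda v)=\lambda q_h(\lambda t,x;v)$ for $\lambda>0$, so $h^0$ is positively homogeneous. Let $z\in D_h(v+w)$, and take an ultrafilter containing the sets $U_n$ along which the left side of

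$$q_h(t,x;v+w)=q_h(t,x;v)+q_h(t,x+tv;w)$$

tends weakly to $z$. By Lemma 1.2 the first term on the right tends weakly to some $y\in D_h(v)$. The second then tends weakly to $z-y$, which belongs to $D_h(w)$ because $x+tv\to\bar x$. Hence $z\le h^0(v)+h^0(w)$.

b) Tameness follows from $(|Ay|-Ac)^+\le A(|y|-c)^+$. If $Aq_h(t,x;v)$ tends weakly to $z$ along an ultrafilter containing the sets $U_n$, then $q_h(t,x;v)$ tends weakly along it to some $y\in D_h(v)$. Thus $z=Ay\le Ah^0(v)$. The last assertion is the case $A=\varphi$. □

## 2. – The lattice of integrable mappings.

In the rest of the paper $F$ is an order continuous Banach lattice and $(S,\Sigma,\mu)$ is a complete positive measure space, not necessarily $\sigma$-finite. Let $L=L^1_F(S,\mu)$ be the Banach lattice of classes of Bochner integrable mappings, ordered pointwise almost everywhere. The integral $Iu=\int_Su\,d\mu$ is a positive bounded operator from $L$ into $F$.

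The following observation is due to CARTWRIGHT [2].

**2.1. LEMMA.** – *The lattice $L$ is order continuous.*

PROOF. – Let $u_0\le u_1\le\dots\le u$ in $L$. By (C), $(u_n(s))$ converges in norm for almost every $s$. Since $\|u_n(s)\|\le\|u_0(s)\|+\|u(s)\|$, it converges in $L$ by dominated convergence. Now apply (C) to $L$. □

So § 1 applies to mappings with values in $L$. We can therefore compare the derivative taken in $L$ with the derivatives taken pointwise.

**2.2. PROPOSITION.** – *Let $f:S\times E\to F$ be Bochner integrable in its first variable, and let $\hat f(x)\in L$ be the class of $f(\cdot,x)$. If $\hat f$ and all the mappings $f_s$ are tame, then for each $v\in E$*

$$\hat f^{\,0}(v)(s)\le f_s^0(v)\quad\text{for almost every }s.$$

PROOF. – Let $C$ be the set of $u\in L$ such that $u(s)\le f_s^0(v)$ almost everywhere. It is stable under finite suprema. It is also norm closed, since a convergent sequence in $L$ has a subsequence converging almost everywhere. By (C), $\hat f^{\,0}(v)$ is a norm limit of finite suprema of elements of $D_{\hat f}(v)$. So it is enough to show that each $u\in D_{\hat f}(v)$ belongs to $C$.

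By (B) there is, for each $n$, a convex combination $u_n$ of quotients $q_{\hat f}(t,x;v)$ with $(t,x)\in U_n$ such that $\|u_n-u\|_L\le2^{-n}$. Represent $u_n$ by the same combination of the functions $s\mapsto q_{f_s}(t,x;v)$. Then $u_n(s)\to u(s)$ in norm for almost every $s$. For any such $s$ and every $\varphi\in F'_+$, Lemma 1.4 b) gives

$$\varphi(u(s))=\lim_n\varphi(u_n(s))\le\lim_n\ \sup_{(t,x)\in U_n}\varphi(q_{f_s}(t,x;v))\le\varphi(f^0_s(v)).$$

Hence $u(s)\le f_s^0(v)$. □

**2.3. PROPOSITION.** – *Let $P:E\to L$ be sublinear and let $T:E\to F$ be linear, with $T\le I\circ P$. Then there is a linear mapping $\tau:E\to L$ such that $\tau\le P$ and $I\circ\tau=T$.*

PROOF. – Let $\Pi$ be a finite measurable partition of $S$. The sublinear mapping $(v_A)_{A\in\Pi}\mapsto\sum_A\int_AP(v_A)\,d\mu$ on $E^\Pi$ majorizes $T$ on the diagonal. Extending $T$ from the diagonal by (A), we obtain linear mappings $T_A:E\to F$ with

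$$T=\sum_{A\in\Pi}T_A,\qquad T_Av\le\int_AP(v)\,d\mu .$$

Let $\Pi^*$ consist of the cells with $0<\mu(A)<\infty$, and put

$$\tau_\Pi(v)=\sum_{A\in\Pi^*}\frac{1_A}{\mu(A)}\,T_Av,\qquad M_\Pi u=\sum_{A\in\Pi^*}\frac{1_A}{\mu(A)}\int_Au\,d\mu\quad(u\in L).$$

Then

$$\tau_\Pi(v)\le M_\Pi P(v),\qquad Tv-I\tau_\Pi(v)=\sum_{A\in\Pi\setminus\Pi^*}T_Av\le I\big(P(v)-M_\Pi P(v)\big).\tag{1}$$

Direct the partitions by refinement. The operators $M_\Pi$ are positive contractions, and they fix any given integrable simple function once $\Pi$ is fine enough. Hence $M_\Pi u\to u$ in norm for every $u\in L$.

With $c=|P(v)|+|P(-v)|$, the first inequality in (1), applied to $\pm v$, gives $|\tau_\Pi(v)|\le M_\Pi c$. Since $M_\Pi c\to c$, the net $(\tau_\Pi(v))_\Pi$ is tame. Fix one ultrafilter refining the filter of sections of the partitions. By Lemmas 1.2 and 2.1, $\tau_\Pi(v)$ has a weak limit $\tau(v)$ along it, for every $v$. The mapping $\tau$ is linear, and in the limit (1) becomes $\tau(v)\le P(v)$ and $Tv\le I\tau(v)$. Replacing $v$ by $-v$ turns the last inequality into an equality. □

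## 3. – The subdifferential of the integral.

Let $f:S\times E\to F$ satisfy the following conditions.

**(H1)** For each $x\in E$, the mapping $f(\cdot,x)$ is Bochner integrable.

**(H2)** For each $v\in E$ there is a Bochner integrable $c_v:S\to F_+$ such that the error

$$e_v(s,t,x)=\big\|\big(|q_{f_s}(t,x;v)|-c_v(s)\big)^+\big\|$$

tends to $0$ as $t\downarrow0$ and $x\to\bar x$, for every $s$. Moreover, for some $n$, the functions $e_v(\cdot,t,x)$ with $(t,x)\in U_n$ have a common integrable majorant.

Under (H2) each $f_s$ is tame, so we may also require:

**(H3)** For each $s$ there is a number $a(s)$ such that $\|f_s^0(v)\|\le a(s)\|v\|$ for all $v\in E$.

We put $g(x)=\int_Sf(s,x)\,d\mu(s)$.

**3.1. THEOREM.** – *Let $E$ be a separable normed space and $F$ an order continuous Banach lattice, and assume* (H1)–(H3). *Then $g$ is tame, and for each $T\in\partial g(\bar x)$ there is a family $(T_s)_{s\in S}$ in $L(E,F)$ with the following properties:*

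a) *$T_s\in\partial f_s(\bar x)$ for every $s\in S$;*

b) *$s\mapsto T_sv$ is Bochner integrable for every $v\in E$;*

c) *$Tv=\int_ST_sv\,d\mu(s)$ for every $v\in E$.*

PROOF. – We have $\|(|q_{\hat f}(t,x;v)|-c_v)^+\|_L=\int_Se_v(s,t,x)\,d\mu(s)$. By dominated convergence this tends to $0$ along every sequence $(t_n,x_n)\to(0,\bar x)$, so $\hat f$ is tame. By Lemma 1.4, $g=I\circ\hat f$ is tame, $\hat f^{\,0}$ is sublinear, and

$$T\le g^0\le I\circ\hat f^{\,0}.\tag{2}$$

Proposition 2.3 gives a linear $\tau\le\hat f^{\,0}$ with $I\circ\tau=T$. Choose a representative of each $\tau(v)$. By Proposition 2.2, applied to $\pm v$, we have for each $v$ and almost every $s$

$$-f_s^0(-v)\le\tau(v)(s)\le f_s^0(v),\qquad\text{hence}\qquad\|\tau(v)(s)\|\le2a(s)\|v\|.\tag{3}$$

It remains to make the exceptional set independent of $v$. Let $V$ be a countable dense $\mathbb Q$-linear subspace of $E$. There is a null set $N$ such that, for $s\notin N$, the mapping $v\mapsto\tau(v)(s)$ is additive on $V$ and satisfies (3) there. It therefore extends by continuity to some $T_s\in L(E,F)$. If $v_n\in V$ and $v_n\to v$, then $T_sv_n\le f_s^0(v)+f_s^0(v_n-v)$, so $T_sv\le f_s^0(v)$ by (H3). For $s\in N$, apply (A) to the subspace $\{0\}$ to get a linear $T_s\le f_s^0$. It is bounded by the same two-sided estimate as in (3). This proves a).

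Finally, fix $v\in E$ and $v_n\in V$ with $v_n\to v$. For almost every $s$ and all $n$, (3) gives

$$\|\tau(v)(s)-T_sv_n\|=\|\tau(v-v_n)(s)\|\le2a(s)\|v-v_n\|.$$

Thus $T_sv=\tau(v)(s)$ almost everywhere. This proves b), and c) follows from $I\tau(v)=Tv$. □

We now check that Thibault's assumptions are covered.

**3.2. COROLLARY.** – *Let $E$ be a separable Banach space and $F$ a Banach lattice with weakly compact order intervals, and let $f$ satisfy* (H1). *Suppose that, for a neighborhood $\Omega$ of $\bar x$ and all $(s,t,x,v)\in S\times\,]0,1]\times\Omega\times E$,*

$$q_{f_s}(t,x;v)\in[k_1(s,v),k_2(s,v)]+\varepsilon(s,t,x;v),$$

$$\|k_i(s,v)\|\le\alpha(s)\|v\|,\qquad\|\varepsilon(s,t,x;v)\|\le\beta(s,v).$$

*Suppose also that $\alpha$, $\beta(\cdot,v)$ and $k_i(\cdot,v)$ are integrable, and that $\varepsilon(s,t,x;v)\to0$ as $t\downarrow0$ and $x\to\bar x$, for each $(s,v)$. Then the conclusions of Theorem 3.1 hold.*

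PROOF. – Take $c_v(s)=|k_1(s,v)|\vee|k_2(s,v)|$. Then $e_v(s,t,x)\le\|\varepsilon(s,t,x;v)\|$, which gives (H2). By Lemma 1.2, $|f_s^0(v)|\le c_v(s)$, which gives (H3) with $a=2\alpha$. □

REMARKS.

1) Corollary 5.9 of [14] is this statement with further assumptions: $F$ is separable and has the Radon–Nikodym property, each $f_s$ is continuous on $\Omega$ for the weak topology of $F$, and $\varepsilon$ is integrable in $s$.

2) In [14] the integrability of $k_i(\cdot,v)$ is printed for $v\in\Omega$ only. This appears to be a misprint, but the literal reading is covered too. Write $v=\lambda(w_1-w_2)$ with $\lambda>0$ and $w_1,w_2\in\Omega$, and put $x'=x-\lambda tw_2$. Then
$$q_{f_s}(t,x;v)=\lambda\,[q_{f_s}(\lambda t,x';w_1)-q_{f_s}(\lambda t,x';w_2)],$$
so (H2) holds for $v$ with the bound $\lambda(c_{w_1}+c_{w_2})$. The verification of (H3) used no measurability.

## 4. – A complement on measurability.

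The intermediate results [14, 5.6 and 5.7] were not needed above. For completeness we show that they too can be proved without measurable selections.

**4.1. PROPOSITION.** – *In addition to the assumptions of Theorem 3.1, suppose that $F$ is separable and that, on a fixed neighborhood of $\bar x$, every $f_s$ is continuous for the weak topology of $F$. Then, for each $v\in E$, the mapping $s\mapsto f_s^0(v)$ is Bochner integrable and*

$$g^0(v)\le\int_Sf_s^0(v)\,d\mu(s).$$

PROOF. – For $\psi\in F'_+$, Lemma 1.2 gives

$$\sigma_s(\psi):=\sup\psi(D_{f_s}(v))=\lim_n\ \sup_{(t,x)\in U_n}\psi(q_{f_s}(t,x;v)).$$

For large $n$, continuity allows us to take the last supremum over a countable dense subset of $U_n$. So $\sigma_s(\psi)$ is measurable in $s$.

Fix $\varphi\in F'_+$, and let $\Delta_m$ be the set of $(\psi_1,\dots,\psi_m)\in(F'_+)^m$ with sum $\varphi$. The classical Riesz–Kantorovich formula reads

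$$\varphi(y_1\vee\dots\vee y_m)=\max_{\Delta_m}\sum_i\psi_i(y_i).$$

(It is the Hahn–Banach theorem for the sublinear functional on the left, whose linear minorants are the elements of $\Delta_m$.) Since $F$ is separable, $\Delta_m$ is compact and metrizable for the weak star topology. The maximum is therefore also the supremum over a fixed countable dense subset $\Delta_m^0$. Letting the $y_i$ run through $D_{f_s}(v)$ and using (C), we get

$$\varphi(f_s^0(v))=\sup_m\ \sup_{\Delta_m^0}\ \sum_i\sigma_s(\psi_i),$$

which is measurable in $s$. As $F'=F'_+-F'_+$, the mapping $s\mapsto f_s^0(v)$ is weakly measurable, hence measurable by Pettis' theorem [6]. It is integrable because $|f_s^0(v)|\le c_v(s)$. The inequality now follows from (2) and Proposition 2.2. □

## REFERENCES

[1] J.-P. AUBIN – A. CELLINA, *Differential Inclusions*, Springer-Verlag, Berlin, 1984.

[2] D. I. CARTWRIGHT, *The order completeness of some spaces of vector-valued functions*, Bull. Austral. Math. Soc., **11** (1974), pp. 57–61.

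[3] C. CASTAING – M. VALADIER, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer-Verlag, Berlin, 1977.

[4] F. H. CLARKE, *Generalized gradients and applications*, Trans. Amer. Math. Soc., **205** (1975), pp. 247–262.

[5] D. DENTCHEVA – A. RUSZCZYŃSKI, *Subdifferentials of convex operators valued in the space of integrable functions with application to risk-averse optimization*, arXiv:2511.05348 (2025).

[6] J. DIESTEL – J. J. UHL, Jr., *Vector Measures*, Mathematical Surveys 15, Amer. Math. Soc., Providence, 1977.

[7] A. G. KUSRAEV, *General disintegration formulas*, Dokl. Akad. Nauk SSSR, **265** (1982), pp. 1312–1316.

[8] A. G. KUSRAEV – S. S. KUTATELADZE, *Subdifferentials: Theory and Applications*, Kluwer, Dordrecht, 1995.

[9] A. G. KUSRAEV – S. S. KUTATELADZE, *Around Strassen's theorems*, Sbornik: Mathematics, **216** (2025), pp. 386–411.

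[10] P. MEYER-NIEBERG, *Banach Lattices*, Springer-Verlag, Berlin, 1991.

[11] M. NEUMANN, *On the Strassen disintegration theorem*, Arch. Math., **29** (1977), pp. 413–420.

[12] N. S. PAPAGEORGIOU, *Nonsmooth analysis on partially ordered vector spaces: Part 2 – Nonconvex case, Clarke's theory*, Pacific J. Math., **109** (1983), pp. 463–495.

[13] V. STRASSEN, *The existence of probability measures with given marginals*, Ann. Math. Statist., **36** (1965), pp. 423–439.

[14] L. THIBAULT, *Subdifferentials of compactly Lipschitzian vector-valued functions*, Ann. Mat. Pura Appl. (4), **125** (1980), pp. 157–192.
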